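# Solvability on All Convex Sets and Boundedness under Mosco Approximations for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities for a maximal monotone operator $A$ on a reflexive, smooth and strictly convex Banach space, with closed convex constraint sets in the interior of the domain of $A$. We ask when the Browder–Tikhonov solutions stay bounded for every Mosco approximation of the constraint set. For a fixed right-hand side $f$, this happens for all constraint sets if and only if the inequality is solvable on all of them. Unless $A$ is identically $f$ on the interior of its domain, both properties are equivalent to a condition along rays together with a lower bound on an affine subspace of finite codimension. In separable spaces we also obtain a necessary and sufficient condition for a single constraint set. For everywhere defined operators in dimension at least two, a growth law $\|Ax\|_*\asymp\mu(\|x\|)$ with $\mu(t)\to\infty$ guarantees solvability and boundedness for all data if and only if $\mu(t)$ is not comparable to $t$.

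**Mathematics Subject Classification (2020):** Primary 47J20, 47H05; Secondary 47J06, 49J40.

**Key words:** Maximal monotone operator, Variational inequality, Regularization, Mosco convergence, Coercivity, Recession direction.

## 1 Introduction

Throughout, $X\neq\{0\}$ is a real Banach space which is reflexive, smooth and strictly convex, and $J$ is its normalized duality mapping. The operator $A:X\to2^{X^*}$ is maximal monotone, and $D:=\operatorname{Int}(\operatorname{Dom}A)$ is nonempty. A nonempty closed convex subset of $D$ is called *admissible*. Given $f\in X^*$ and an admissible set $\Omega$, the problem $(A,f,\Omega)$ is to find $x\in\Omega$ such that, for some $\xi\in Ax$,

$$\langle \xi-f,y-x\rangle\ge0,\quad\forall y\in\Omega. \tag{1}$$

Its solution set is written $\mathcal S(A,f,\Omega)$. We put $Z:=A^{-1}f$. This set is closed and convex, and it may be empty.

Suppose that $\Omega$ is known only through admissible sets $\Omega_k$ which *M-converge* to it in the sense of Mosco [15]. This means that every point of $\Omega$ is a strong limit of points $y_k\in\Omega_k$, and that weak subsequential limits of points of the $\Omega_k$ lie in $\Omega$. The Browder–Tikhonov method [10] takes positive numbers $\alpha_k\to0$ and computes the point $x^k\in\Omega_k$ such that, for some $\xi^k\in Ax^k$,

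$$\langle \xi^k+\alpha_kJx^k-f,y-x^k\rangle\ge0,\quad\forall y\in\Omega_k. \tag{2}$$

Alber, Butnariu and Ryazantseva [3] proved convergence theorems for this method which apply whenever $\{x^k\}$ is bounded. Two of their sufficient conditions for boundedness concern the growth of $A$. Condition (C1) asks for superlinear growth in norm, and (C3) asks for coercivity. They deduce that each of these conditions makes (1) solvable.

We ask whether these implications can be reversed. Which growth is really needed for boundedness, and does solvability by itself imply boundedness? Call the problem $(A,f,\Omega)$ *M-bounded* if $\{x^k\}$ is bounded for every sequence of admissible sets M-converging to $\Omega$ and every positive sequence $\alpha_k\to0$. We prove three things.

- In a separable space, a single problem is M-bounded in exactly two situations. Either $\Omega$ meets $Z$ transversally, or the solution set is nonempty and bounded and $A$ satisfies a lower bound on an affine subspace of finite codimension (Theorem 3.1).
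- Without separability, for fixed $A$ and $f$, solvability on all admissible sets is equivalent to M-boundedness on all of them. We describe the pairs $(A,f)$ for which this holds (Theorem 3.2).
- For everywhere defined operators whose norm tends to infinity at a prescribed rate, only the linear rate allows an unsolvable problem (Corollary 3.2).

The closest earlier result we know is due to Ernst, Théra and Zălinescu [12], who built on the continuous convex sets of Gale and Klee [13]. They consider a nonconstant continuous convex function on a reflexive space which has a global minimizer. They show that it attains its infimum on every nonempty closed convex set exactly when its level sets are slice-continuous. Theorem 3.2 solves the corresponding problem for monotone operators, which have no level sets, and connects it with approximation.

Arendt, Chalendar and Eymard [5] showed that all Galerkin approximations of a well-posed linear problem in a separable Hilbert space converge exactly when the form is essentially coercive. Our condition (**E**) reduces to theirs for bounded linear monotone operators. In finite dimensions, the links between bounded solution sets, recession directions and stability are classical [11], [14]. The study of weak limits of normalized unbounded sequences comes from recession analysis [2], [6]. Stability of noncoercive inequalities under small uniform perturbations is treated in [1]. To our knowledge, the characterizations in Theorems 3.1 and 3.2 are new.

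Section 2 collects known facts and analyses unbounded sequences in the graph of $A$. Section 3 states the results and gives examples. Section 4 contains the proofs.

## 2 Preliminaries

We use the following known facts.

**(F1)** The set $D$ is convex, $\operatorname{Dom}A\subseteq\overline D$, and $A$ is locally bounded on $D$. If $\|\xi\|_*\to\infty$ as $\|x\|\to\infty$ with $\xi\in Ax$, then $A$ is surjective [16]. By convexity, $(1-\lambda)y+\lambda x\in D$ for $y\in D$, $x\in\overline D$ and $0\le\lambda<1$. Also, if $D$ contains a ray of direction $u$, then $D+\mathbb R_+u\subseteq D$.

**(F2)** For each $q\in X$, the operator $A+J(\cdot-q)$ is surjective [17].

**(F3)** The inequality (2) has exactly one solution $x^k$. A point $x\in\Omega$ solves (1) if and only if $\langle\zeta-f,y-x\rangle\ge0$ for all $y\in\Omega$ and $\zeta\in Ay$ [3, Lemma 2.1 and Corollary 2.1].

**(F4)** If $\Omega_k$ M-converges to $\Omega$, $\alpha_k\to0$ and $\{x^k\}$ is bounded, then the weak accumulation points of $\{x^k\}$ solve (1) [3, Theorem 3.1(a)]. Taking $\Omega_k=\Omega$, we see that (1) is solvable if $\Omega$ is bounded or if the problem is M-bounded.

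The next estimate is taken from [4]; see also [3, Lemma 2.5].

LEMMA 2.1. *For each $y\in D$ there are $r,C>0$ such that*

$$r\|\xi\|_*\le\langle\xi,x-y\rangle+C(1+\|x\|),\quad\forall(x,\xi)\in\operatorname{Graph}A. \tag{3}$$

For a sequence $(x_k,\xi_k)\in\operatorname{Graph}A$ with $x_k\neq 0$ we write

$$t_k=\|x_k\|,\qquad u_k=x_k/t_k,\qquad w_k=\xi_k/t_k,\qquad \ell_k=\langle\xi_k,u_k\rangle .$$

DEFINITION 2.1. The sequence is *escaping, with limit* $(u,w,\ell)$, if $t_k\to\infty$, $u_k\rightharpoonup u$, $w_k\rightharpoonup w$ and $\ell_k\to\ell\in\mathbb R$. It is a *null sequence* if this limit is $(0,0,0)$.

For an escaping sequence, $\langle w_k,u_k\rangle=\ell_k/t_k\to0$. Dividing the monotonicity inequality by $t_k$ gives

$$\langle\zeta,u_k\rangle+\langle w_k,z\rangle\le\ell_k+\frac{\langle\zeta,z\rangle}{t_k},\quad\forall(z,\zeta)\in\operatorname{Graph}A, \tag{4}$$

and hence

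$$\langle\zeta,u\rangle+\langle w,z\rangle\le\ell,\quad\forall(z,\zeta)\in\operatorname{Graph}A. \tag{5}$$

LEMMA 2.2. *Let $(x_k,\xi_k)\in\operatorname{Graph}A$, $t_k\to\infty$ and $y_k\to y\in D$. Suppose that $\limsup_k t_k^{-1}\langle\xi_k,x_k-y_k\rangle\le M<\infty$. Then some subsequence is escaping, and its limit satisfies $\ell\le M+\langle w,y\rangle$. If $M=0$ and $u=0$, this subsequence is a null sequence.*

*Proof.* By (3),
$$(r-\|y_k-y\|)\|\xi_k\|_*\le\langle\xi_k,x_k-y_k\rangle+C(1+t_k),$$
so $\{w_k\}$ is bounded. The numbers $\ell_k=t_k^{-1}\langle\xi_k,x_k-y_k\rangle+\langle w_k,y_k\rangle$ are then bounded above, and by (4) they are bounded below. Reflexivity gives the first assertion.

If $M=0$ and $u=0$, then (5) yields $\langle w,z\rangle\le\ell\le\langle w,y\rangle$ for all $z\in D$. Since $D$ is a neighborhood of $y$, we get $w=0$, and then $\ell=0$. $\square$

The following condition will replace coercivity.

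(**E**) *There are $y\in D$, a closed subspace $Y$ of finite codimension, and $c,\rho>0$ such that*
$$\langle\xi,x-y\rangle\ge c\|x-y\|\quad\text{whenever } x\in y+Y,\ \|x-y\|\ge\rho,\ \xi\in Ax.$$

It holds trivially in finite dimensions, with $Y=\{0\}$. It is unaffected by translating the argument of $A$. It is also unaffected by replacing $A$ with $A-f$, since $Y$ may be replaced with $Y\cap\ker f$.

LEMMA 2.3. *Condition* (**E**) *fails if and only if $\operatorname{Graph}A$ contains a null sequence.*

*Proof.* Suppose that (**E**) fails, and fix $y\in D$. We follow Mazur's construction of basic sequences. Given $x_1,\dots,x_{k-1}$, choose a finite set $G_k\supseteq G_{k-1}$ of norm-one functionals such that $\max_{g\in G_k}|\langle g,h\rangle|\ge\|h\|/2$ on $\operatorname{span}\{x_j-y:j<k\}$. Since (**E**) fails, there is $(x_k,\xi_k)\in\operatorname{Graph}A$ with
$$x_k-y\in\bigcap_{g\in G_k}\ker g,\qquad\|x_k-y\|\ge k,\qquad\langle\xi_k,x_k-y\rangle<\|x_k-y\|/k .$$
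Apply Lemma 2.2 with $M=0$. The limit $u$ lies in the closed span of the vectors $x_j-y$ and is annihilated by $\bigcup_k G_k$. Hence $u=0$, and we obtain a null sequence.

Conversely, suppose that (**E**) holds and that $(x_k,\xi_k)$ is a null sequence. Let $Q$ be a bounded finite-rank projection with kernel $Y$, and put $v_k=(x_k-y)/t_k$. Then $Qv_k\to0$. For large $k$, the point
$$z_k=y+2\rho(v_k-Qv_k)\in y+Y$$
lies in $D$, because it is the midpoint of $y+4\rho v_k\in D$ and $y-4\rho Qv_k\in D$. Moreover, $z_k-y-2\rho u_k\to0$. It follows that $\|z_k-y\|\to2\rho$ and $\langle w_k,z_k\rangle\to0$.

Choose $\zeta_k\in Az_k$ and put $m_k=\langle\zeta_k,z_k-y\rangle$. By (**E**), $m_k\ge c\rho$ for large $k$, so (3) gives $\|\zeta_k\|_*=O(m_k)$. Using (4), we obtain
$$m_k=2\rho\langle\zeta_k,u_k\rangle+o(m_k)\le2\rho\big(\ell_k-\langle w_k,z_k\rangle\big)+o(m_k)=o(1)+o(m_k).$$
This contradicts $m_k\ge c\rho$. $\square$

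## 3 The Main Results

A *polytope* is the convex hull of a nonempty finite set. Transversality of $\Omega$ and $Z=A^{-1}f$ is understood as follows.

(**T**) *There is a polytope $P\subseteq\Omega$ such that $0\in\operatorname{Int}(Z-P)$.*

For instance, (**T**) holds if $\Omega$ meets $\operatorname{Int}Z$. It also holds if $Z$ is a hyperplane and $\Omega$ has points strictly on both sides of it.

THEOREM 3.1. *Let $\Omega$ be admissible and $f\in X^*$. The problem $(A,f,\Omega)$ is M-bounded if at least one of the following holds:*

(*a*) *condition* (**T**) *is satisfied;*

(*b*) *condition* (**E**) *is satisfied, and $\mathcal S(A,f,\Omega)$ is nonempty and bounded.*

*Conversely, if $X$ is separable and the problem is M-bounded, then* (*a*) *or* (*b*) *holds.*

This converse is the only place where we use separability.

In [3], the data $A$ and $f$ are perturbed as well, with errors of order $\alpha_k$ (assumptions A1 and A2 there). Under those assumptions, [3, Lemma 4.1] states that the solutions of the fully perturbed problems are bounded whenever the solutions of (2) are. Hence M-boundedness is equivalent to boundedness for all perturbations allowed by A1 and A2. In particular, either (*a*) or (*b*) may replace (C1)–(C3) in [3, Theorems 3.1(c) and 3.2(c)].

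EXAMPLE 3.1. Let $A$ be bounded, linear and monotone. Replacing $Y$ with $Y\cap\ker(Ay)$ and using homogeneity, we see that (**E**) means that $\langle Ah,h\rangle\ge c'\|h\|^2$ on a closed subspace of finite codimension, for some $c'>0$. Condition (**T**) forces $\ker A$ to have finite codimension. Thus, if $X$ is separable and $A$ is compact of infinite rank, no problem $(A,f,\Omega)$ is M-bounded, even when $\Omega$ is a single point.

We now let the constraint set vary. A ray $\{y+tu:t\ge0\}\subseteq D$, with $u\ne0$, is a *descent ray* for $(A,f)$ if $\langle\zeta-f,u\rangle\le0$ for all $t\ge0$ and all $\zeta\in A(y+tu)$.

THEOREM 3.2. *For each $f\in X^*$, the following statements are equivalent:*

(*a*) *the problem $(A,f,\Omega)$ is solvable for every admissible $\Omega$;*

(*b*) *the problem $(A,f,\Omega)$ is M-bounded for every admissible $\Omega$;*

(*c*) *either $D\subseteq Z$, or else* (**E**) *holds and every descent ray for $(A,f)$ meets $Z$.*

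In particular, if (**E**) fails, then every $f$ with $D\not\subseteq A^{-1}f$ gives an unsolvable inequality on some admissible set.

COROLLARY 3.1. *The problems $(A,f,\Omega)$ are solvable (equivalently, M-bounded) for all $f\in X^*$ and all admissible $\Omega$ if and only if $A$ satisfies* (**E**) *and*

(**R**) *for every ray $y+\mathbb R_+u\subseteq D$ with $u\neq0$, we have $\sup\{\langle\zeta,u\rangle:t\ge0,\ \zeta\in A(y+tu)\}=\infty$.*

Along an escaping sequence, $\langle\xi_k,x_k-y\rangle/\|x_k\|$ has a finite limit for every $y$. So an operator which is coercive at some point has no escaping sequence, and by Lemmas 2.2 and 2.3 it satisfies (**R**) and (**E**). The converse is false.

EXAMPLE 3.2. On the Hilbert space $X=\mathbb R\times\ell^2$ define
$$A(t,x)=(t-2g(x),\,x),\qquad g(x)=\max_{n\ge1}(1-n^{-2})|x_n| .$$
The seminorm $g$ satisfies $g(x)<\|x\|$ for $x\ne0$. For $z=(t,x)$ and $z'=(t',x')$, put $\gamma=g(x)-g(x')$. Then
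$$\langle Az-Az',z-z'\rangle=(t-t'-\gamma)^2+\|x-x'\|^2-\gamma^2,$$
which is positive for $z\ne z'$. Since $A$ is Lipschitz, it is maximal monotone. Positive homogeneity gives $\langle A(y+tu),u\rangle=t\langle Au,u\rangle+O(1)$, so (**R**) holds. Condition (**E**) holds with $y=0$ and $Y=\{0\}\times\ell^2$. Hence all problems for $A$ are solvable and M-bounded.

On the other hand, let $z_n=n(1,e_n)$, $y=(y_0,y')$ and $f=(f_0,f')$. Then $Az_n=(2/n-n,\,ne_n)$, and
$$n^{-1}\langle Az_n-f,z_n-y\rangle\to y_0-f_0 .$$
So $A$ is not coercive at any point. It also fails the Brezis–Haraux condition [8], which for this surjective operator would require $\inf_z\langle Az-f,z-y\rangle>-\infty$ for all $y$ and $f$. Being Lipschitz, it fails (C1) too.

Our last theorem is elementary. It shows that an unsolvable problem forces linear behavior somewhere on every large sphere.

THEOREM 3.3. *Suppose that $(A,f,\Omega)$ is unsolvable for some admissible $\Omega$. Then there is $C>0$, and for every sufficiently large $R$ a point $z_R\in D$ with $\|z_R\|=R$, such that $\|\zeta\|_*\le CR$ for all $\zeta\in Az_R$. If $f$ is interior to the range of $A$, then there is also $c>0$ such that $\|\zeta\|_*\ge cR$ for all large $R$ and all $\zeta\in Az_R$.*

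Thus superlinear growth needs to be checked only on one sequence of spheres with radii tending to infinity, however sparse.

Say that $A$ *has growth* $\mu$ if $\operatorname{Dom}A=X$ and there are $a,b>0$ such that $a\mu(\|x\|)\le\|\xi\|_*\le b\mu(\|x\|)$ whenever $\xi\in Ax$ and $\|x\|$ is large.

COROLLARY 3.2. *Let $\dim X\ge2$, and let $\mu:[0,\infty)\to[0,\infty)$ satisfy $\mu(t)\to\infty$ as $t\to\infty$. The following statements are equivalent:*

(*i*) *for every maximal monotone $A$ of growth $\mu$, all problems $(A,f,\Omega)$ are solvable and M-bounded;*

(*ii*) $\liminf_{t\to\infty}\mu(t)/t=0$ *or* $\limsup_{t\to\infty}\mu(t)/t=\infty$.

The superlinear case is contained in [3]. The sublinear case is close to the range results of Brezis and Nirenberg [9] in Hilbert spaces.

## 4 Proofs of the Main Results

Replacing $A$ with $A-f$, we assume that $f=0$, except in the proofs of the two corollaries. Then (2) gives

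$$\langle\xi^k,x^k-z\rangle\le\alpha_k\|x^k\|\big(\|z\|-\|x^k\|\big),\quad\forall z\in\Omega_k. \tag{6}$$

The first two lemmas give the sufficiency part of Theorem 3.1.

LEMMA 4.1. *If* (**T**) *holds, then $(A,0,\Omega)$ is M-bounded.*

*Proof.* Let $B$ be the closed unit ball, and let $\delta B\subseteq Z-P$ with $\delta>0$. Approximating the vertices of $P$, we obtain uniformly bounded polytopes $P_k\subseteq\Omega_k$ with $P\subseteq P_k+\varepsilon_kB$ and $\varepsilon_k\to0$. The set $Z-P_k$ is closed and convex, and
$$\delta B\subseteq Z-P_k+\varepsilon_kB .$$
If $0\notin Z-P_k$, some norm-one functional is negative on $Z-P_k$, and this inclusion gives $\delta\le\varepsilon_k$. Hence for large $k$ there is $z_k\in Z\cap P_k$. By monotonicity, $\langle\xi^k,x^k-z_k\rangle\ge0$, so (6) yields $\|x^k\|\le\|z_k\|$. $\square$

LEMMA 4.2. *Suppose that* (**E**) *holds and that $(A,0,\Omega)$ is not M-bounded. Then there is $u\ne0$ such that $\Omega+\mathbb R_+u\subseteq\Omega$ and $\langle\zeta,u\rangle\le0$ for all $y\in\Omega$ and $\zeta\in Ay$.*

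*Proof.* Choose $\Omega_k$ and $\alpha_k$ for which, after passing to a subsequence, $t_k=\|x^k\|\to\infty$. Let $y\in\Omega$, and take $y_k\in\Omega_k$ with $y_k\to y$. By (6),

$$\langle\xi^k,x^k-y_k\rangle\le0\quad\text{for large }k. \tag{7}$$

Applying Lemma 2.2 with one such $y$, we may assume that $(x^k,\xi^k)$ is escaping, with limit $(u,w,\ell)$. By Lemmas 2.2 and 2.3, $u\ne0$.

Dividing (7) by $t_k$ gives $\ell\le\langle w,y\rangle$ for every $y\in\Omega$. Together with (5), this gives $\langle\zeta,u\rangle\le0$ for $\zeta\in Ay$. Finally, for $s\ge0$ and large $k$, the points $y_k+s(x^k-y_k)/t_k$ lie in $\Omega_k$. They converge weakly to $y+su$, which therefore belongs to $\Omega$. $\square$

By (F3), such a vector $u$ satisfies $\mathcal S(A,0,\Omega)+\mathbb R_+u\subseteq\mathcal S(A,0,\Omega)$. The solution set is then empty or unbounded. This proves that condition (*b*) of Theorem 3.1 is sufficient.

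For the converse we need a definition. A sequence $(p_n,\eta_n)\in\operatorname{Graph}A$ *asymptotically supports* a polytope $P$ if $p_n\in D$, $\eta_n\ne0$, and there are $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ such that

$$\langle\eta_n,x-p_n\rangle\ge-\varepsilon_n\|\eta_n\|_*,\quad\forall x\in P. \tag{8}$$

LEMMA 4.3. *Suppose that* (**T**) *fails. Let $y\in\mathcal S(A,0,\Omega)$, and let $P$ be a polytope with $y\in P\subseteq\Omega$. Then some sequence $(y_n,\zeta_n)$ with $y_n\to y$ asymptotically supports $P$.*

*Proof.* If $y\notin Z$, the element $\xi\in Ay$ in (1) is nonzero, and the constant sequence $(y,\xi)$ will do.

Let $y\in Z$. Since (**T**) fails, there are $v_n\to0$ with $(P+v_n)\cap Z=\emptyset$. Necessarily $v_n\ne0$. Put $\theta_n=\|v_n\|^{1/2}$. For large $n$, the set $y+\theta_n(P-y)+v_n$ is admissible and contained in $P+v_n$. By (F4), the inequality on this set has a solution $y_n$, with a corresponding $\zeta_n\in Ay_n$. Clearly $y_n\to y$, and $\zeta_n\ne0$ because $y_n\notin Z$. For $x\in P$ we have
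$$\langle\zeta_n,\theta_n(x-y)+v_n\rangle\ge\langle\zeta_n,y_n-y\rangle\ge0,$$
where the last step uses monotonicity and $0\in Ay$. Hence $\langle\zeta_n,x-y\rangle\ge-\theta_n\|\zeta_n\|_*$, and (8) holds with $\varepsilon_n=\theta_n+\|y_n-y\|$. $\square$

When (**E**) fails, such a sequence can be moved arbitrarily far without changing its weak limit.

LEMMA 4.4. *Suppose that* (**E**) *fails, that $(y_n,\zeta_n)$ asymptotically supports $P$, and that $y_n\to y$. Then, for each $L>0$, some sequence $(p_n,\eta_n)$ with $p_n\rightharpoonup y$ and $\|p_n-y\|\to L$ asymptotically supports $P$.*

*Proof.* Let $(x_k,\xi_k)$ be a null sequence, and fix $n$. For large $k$, put $\lambda=L/t_k\in(0,1)$ and
$$(q_k,\chi_k)=(1-\lambda)(y_n,\zeta_n)+\lambda(x_k,\xi_k),\qquad\sigma_k=\lambda\langle\xi_k-\zeta_n,x_k-y_n\rangle\ge0 .$$
Expanding the product shows that $\sigma_k\to0$. For every $(p,\eta)\in\operatorname{Graph}A$,
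$$\langle\eta-\chi_k,p-q_k\rangle=(1-\lambda)\langle\eta-\zeta_n,p-y_n\rangle+\lambda\langle\eta-\xi_k,p-x_k\rangle-(1-\lambda)\sigma_k\ge-\sigma_k .$$
By (F2), there is $(p_{n,k},\eta_{n,k})\in\operatorname{Graph}A$ with $\eta_{n,k}-\chi_k=-J(p_{n,k}-q_k)$. The preceding inequality gives $\|p_{n,k}-q_k\|^2=\|\eta_{n,k}-\chi_k\|_*^2\le\sigma_k$. Therefore, as $k\to\infty$,
$$p_{n,k}-y_n-Lu_k\to0,\qquad\eta_{n,k}-\zeta_n-Lw_k\to0 .$$

If $D$ contains the ball of radius $r$ about $y_n$, it contains the ball of radius $(1-\lambda)r$ about $q_k$. So $p_{n,k}\in D$ for large $k$. Since $\eta_{n,k}\rightharpoonup\zeta_n$, we have $\liminf_k\|\eta_{n,k}\|_*\ge\|\zeta_n\|_*>0$. Since $\langle w_k,u_k\rangle\to0$, we also have
$$\langle\eta_{n,k},x-p_{n,k}\rangle\to\langle\zeta_n,x-y_n\rangle$$
at each vertex $x$ of $P$, and hence uniformly on $P$.

Let $\varepsilon_n$ be the numbers in (8) for $(y_n,\zeta_n)$. Choose $k(n)\ge n$ so large that $(p_n,\eta_n):=(p_{n,k(n)},\eta_{n,k(n)})$ satisfies $p_n\in D$ and
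$$\|p_n-y_n-Lu_{k(n)}\|\le\tfrac1n,\qquad\|\eta_n\|_*\ge\tfrac12\|\zeta_n\|_*,\qquad\min_{x\in P}\langle\eta_n,x-p_n\rangle\ge-\big(\varepsilon_n+\tfrac1n\big)\|\zeta_n\|_* .$$
This sequence has the required properties. $\square$

We can now finish the proof of Theorem 3.1.

LEMMA 4.5. *Suppose that $X$ is separable, that $(A,0,\Omega)$ is M-bounded, and that* (**T**) *fails. Then $\mathcal S(A,0,\Omega)$ is nonempty and bounded, and* (**E**) *holds.*

*Proof.* In a separable reflexive space, M-convergence of nonempty closed convex sets is induced by a metric [7]. Hence there are an open neighborhood $\mathcal U$ of $\Omega$ and numbers $R,\bar\alpha>0$ with the following property: the regularized solution on any admissible set in $\mathcal U$, with any parameter in $(0,\bar\alpha)$, has norm at most $R$. Otherwise we could choose sets and parameters contradicting M-boundedness.

By (F4), solutions exist. Let $y$ be any one of them. By separability, $\Omega$ is the closure of an increasing union of polytopes containing $y$, and these polytopes M-converge to $\Omega$. Fix one of them, $P$, which lies in $\mathcal U$. We claim that

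$$\text{if }(p_n,\eta_n)\text{ asymptotically supports }P\text{ and }p_n\rightharpoonup y,\text{ then }\limsup_n\|p_n\|\le R. \tag{9}$$

To see this, choose unit vectors $b_n$ with $\langle\eta_n,b_n\rangle=\|\eta_n\|_*$, put $\delta_n=\varepsilon_n+1/n$, and let
$$P_n=\operatorname{conv}\big((P+\delta_nb_n)\cup\{p_n\}\big).$$
Since $P$ is a compact subset of $D$, these sets are admissible for large $n$. They M-converge to $P$, because $p_n\rightharpoonup y\in P$. So they eventually lie in $\mathcal U$.

By (8), $\langle\eta_n,z-p_n\rangle\ge\|\eta_n\|_*/n>0$ on the bounded set $P+\delta_nb_n$. For a sufficiently small $\alpha_n\in(0,\bar\alpha)$, it follows that
$$\langle\eta_n+\alpha_nJp_n,z-p_n\rangle\ge0,\quad\forall z\in P_n .$$
Thus $p_n$ is the regularized solution on $P_n$ with parameter $\alpha_n$, and (9) follows.

Lemma 4.3 and (9) give $\|y\|\le R$, so the solution set is bounded. If (**E**) failed, Lemma 4.4 with $L>R+\|y\|$ would contradict (9). $\square$

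We turn to Theorem 3.2. Here we must construct sets on which (1) has no solution.

LEMMA 4.6. *If* (**E**) *fails and $D\not\subseteq Z$, then $\mathcal S(A,0,\Omega)=\emptyset$ for some admissible $\Omega$.*

*Proof.* After a translation we may assume that $0\in D\setminus Z$. Choose $\zeta\in A0$ and $v\in X$ with $\langle\zeta,v\rangle=1$. By Lemma 2.3 there is a null sequence. Since $u_k\rightharpoonup0$ and $w_k\rightharpoonup0$, we can select a subsequence inductively and relabel it so that, for all $i,j\ge1$,

$$t_j\ge4j^2,\qquad|\ell_j|+|\langle w_j,v\rangle|+|\langle\zeta,u_j\rangle|\le j^{-2},\qquad|\langle w_j,u_i\rangle|\le(ij)^{-2}. \tag{10}$$

For $i=j$, the last inequality follows from the first two, because $\langle w_j,u_j\rangle=\ell_j/t_j$.

The sequence $\{ju_j\}$ is unbounded. By the uniform boundedness principle, there are $g\in X^*$ and an infinite set $N$ of indices along which $b_j:=\langle g,ju_j\rangle\to+\infty$. By (10), this remains true when $g$ is replaced with $g-\langle g,v\rangle\zeta$. So we may assume that $\langle g,v\rangle=0$, and also that $b_j>0$ on $N$. For $j\in N$ put
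$$s_j=b_j^{-1}-j\langle\zeta,u_j\rangle,\qquad p_j=ju_j+s_jv .$$
Then $s_j\to0$. Removing finitely many indices from $N$, we may assume that $|s_j|\le1$ and $4s_jv\in D$. Define
$$\Omega=\overline{\operatorname{conv}}\,\{p_j:j\in N\}.$$

The point $2p_j$ is the midpoint of $4ju_j\in\overline D$ and $4s_jv\in D$. Hence $\Omega\subseteq\frac12\overline D\subseteq D$, and $\Omega$ is admissible. We have $\langle\zeta,p_j\rangle=1/b_j$ and $\langle g,p_j\rangle=b_j$, and the planar set $\{(a,b):a>0,\ ab\ge1\}$ is closed and convex. This gives the first of the following inequalities, and (10) gives the second:

$$\langle\zeta,x\rangle>0,\qquad|\langle w_j,x\rangle|\le2j^{-2},\qquad\forall x\in\Omega,\ \forall j\geq1. \tag{11}$$

Suppose that $x\in\Omega$ and $\xi\in Ax$ satisfy (1). Then (4) gives, for $j\in N$,
$$\langle\xi,x\rangle\le\langle\xi,p_j\rangle\le s_j\langle\xi,v\rangle+j\ell_j-j\langle w_j,x\rangle+\frac{j}{t_j}\langle\xi,x\rangle .$$
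By (10) and (11), the right-hand side tends to zero, so $\langle\xi,x\rangle\le0$. But monotonicity and (11) give $\langle\xi,x\rangle\ge\langle\zeta,x\rangle>0$, a contradiction. $\square$

LEMMA 4.7. *If $(A,0,\Omega)$ is solvable for every admissible $\Omega$, then every descent ray meets $\operatorname{Int}Z$.*

*Proof.* Let $y+\mathbb R_+u$ be a descent ray, with $\|u\|=1$. By (F1), $D+\mathbb R_+u\subseteq D$. Apply Lemma 2.2 with $M=0$ to $x_k=y+ku$ and any $\xi_k\in Ax_k$. Here $u_k\to u$ strongly, so $\langle w,u\rangle=0$. By (5),
$$\langle\zeta,u\rangle\le\langle w,y-z\rangle,\quad\forall(z,\zeta)\in\operatorname{Graph}A .$$
If $w\ne0$, choose $z\in D$ with $\langle w,z-y\rangle>0$. Then $\langle\zeta,u\rangle<0$ along the whole ray $z+\mathbb R_+u$, and (1) has no solution on that ray. Hence $w=0$, and

$$\langle\zeta,u\rangle\le0\quad\text{for every }\zeta\text{ in the range of }A. \tag{12}$$

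If $x\in Z$ and $t\ge0$, then (12) shows that $(x+tu,0)$ is monotonically related to $\operatorname{Graph}A$. By maximality, $Z+\mathbb R_+u\subseteq Z$.

Next we show that every ray $z+\mathbb R_+u$ with $z\in D$ meets $Z$. Let $z'$ and $\zeta'\in Az'$ solve (1) on this ray. Then $\langle\zeta',u\rangle\ge0$, so $\langle\zeta',u\rangle=0$ by (12). Suppose that $\zeta'\ne0$, and choose $v$ with $\langle\zeta',v\rangle>0$ and $z'+v\in D$. The vectors $u$ and $v$ are linearly independent, and
$$\Omega=\{z'+tu+sv:\ 0<s\le1,\ ts\ge1\}$$
is admissible. Let $x$ and $\xi\in Ax$ solve (1) on $\Omega$. For $t\ge1$, monotonicity, (1) and (12) give
$$0<\langle\zeta',x-z'\rangle\le\langle\xi,x-z'\rangle\le\langle\xi,tu+t^{-1}v\rangle\le t^{-1}\langle\xi,v\rangle .$$
This is impossible for large $t$. Hence $\zeta'=0$, and $z'\in Z$.

It follows that $D\subseteq\bigcup_{n\ge1}(Z-nu)$. By Baire's theorem, $Z$ has an interior point $z_0$. Write $y=(1-\theta)y'+\theta z_0$ with $y'\in D$ and $0<\theta<1$, and choose $t\ge0$ with $y'+tu\in Z$. By convexity, $y+(1-\theta)tu\in\operatorname{Int}Z$. $\square$

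*Proof of Theorem 3.2.* If $D\subseteq Z$, then (**T**) holds for every admissible set, and all three statements are true. Assume that $D\not\subseteq Z$. By (F4), (*b*) implies (*a*). By Lemmas 4.6 and 4.7, (*a*) implies (*c*).

Assume (*c*), and suppose that $(A,0,\Omega)$ is unsolvable. Then it is not M-bounded, so by Lemma 4.2 the set $\Omega$ contains a descent ray. This ray meets $Z$, and any point of $\Omega\cap Z$ is a solution. This contradiction proves (*a*).

Finally, assume (*a*), and suppose that $(A,0,\Omega)$ is not M-bounded. By Lemmas 4.6 and 4.2, $\Omega$ contains a descent ray. By Lemma 4.7, $\Omega$ meets $\operatorname{Int}Z$. So (**T**) holds, and Lemma 4.1 gives a contradiction. This proves (*b*). $\square$

*Proof of Corollary 3.1.* Under (**R**) there is no descent ray for any $f$, so (**E**) and (**R**) are sufficient by Theorem 3.2.

Conversely, suppose that all problems are solvable. Fix $y\in D$ and choose $f$ outside the bounded set $Ay$. Theorem 3.2 then gives (**E**). If $\langle\zeta,u\rangle\le M$ along a ray of direction $u$ in $D$, then (1) has no solution on that ray when $\langle f,u\rangle>M$. Hence (**R**) holds. $\square$

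*Proof of Theorem 3.3.* The normalization $f=0$ changes $\|\zeta\|_*$ by a bounded amount, so it is harmless. Take $\Omega_k=\Omega$ and $\alpha_k=1/k$, and fix $y\in\Omega$. By (F4), $\{x^k\}$ is unbounded. Given $R>\|y\|$, choose $k$ with $\|x^k\|>R$, and a point $z_R$ of norm $R$ in the open segment from $y$ to $x^k$.

By (6), $\langle\xi^k,x^k-y\rangle\le0$. The vectors $x^k-z_R$ and $z_R-y$ are positive multiples of $x^k-y$, so monotonicity gives
$$\langle\zeta,z_R-y\rangle\le0,\quad\forall\zeta\in Az_R .$$
Now (3) yields $r\|\zeta\|_*\le C(1+R)$, which is the upper bound.

If $0$ is interior to the range of $A$, apply Lemma 2.1 to $A^{-1}$ at $0$. We obtain $r',C'>0$ such that
$$r'R\le\langle\zeta,z_R\rangle+C'(1+\|\zeta\|_*)\le(\|y\|+C')\|\zeta\|_*+C' .$$
This gives the lower bound for large $R$. $\square$

*Proof of Corollary 3.2.* An operator of growth $\mu$ is surjective by (F1). If it has an unsolvable problem, Theorem 3.3 gives $cR\le b\mu(R)$ and $a\mu(R)\le CR$ for all large $R$, so (*ii*) fails. Together with Theorem 3.2, this shows that (*ii*) implies (*i*).

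If (*ii*) fails, then $\mu(t)\asymp t$ for large $t$. Choose biorthogonal vectors $e_1,e_2\in X$ and $e_1^*,e_2^*\in X^*$. Put $Qx=x-\langle e_1^*,x\rangle e_1-\langle e_2^*,x\rangle e_2$ and
$$Ax=\langle e_1^*,x\rangle e_2^*-\langle e_2^*,x\rangle e_1^*+Q^*JQx .$$
This operator is monotone, everywhere defined and demicontinuous, so it is maximal monotone. Clearly $\|Ax\|_*=O(\|x\|)$, and the identities
$$\langle Ax,e_1\rangle=-\langle e_2^*,x\rangle,\qquad\langle Ax,e_2\rangle=\langle e_1^*,x\rangle,\qquad\langle Ax,Qx\rangle=\|Qx\|^2$$
give the reverse estimate. Thus $A$ has growth $\mu$. Since $\langle A(te_1),e_1\rangle=0$ for all $t$, the problem $(A,e_1^*,\mathbb R_+e_1)$ has no solution, and (*i*) fails. $\square$
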